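# Stable Particle Filtering with Nearest-Neighbor Exchange

Claude

*Autonomous unpublished manuscript*

## Abstract

The error of a particle filter does not grow with time, but its resampling step requires global communication. Local exchange removes this bottleneck by letting each processor trade particles only with its neighbors. However, Heine and Whiteley (2017) showed that, with a fixed number of particles per processor, the standard local exchange filter loses the time-uniform Monte Carlo rate. The known remedies need global coordination or long-range links. We show that nearest-neighbor links suffice. Building on the Teleportation method of Takezawa and Stich (2025), we treat groups of particles as tokens that travel between processors and mix on a virtual topology. On a planar grid, a constant number of particles per processor then gives the same error and variance orders as the centralized filter. On any connected bounded-degree network with $n$ processors, $(\log n)^{2+o(1)}$ particles per processor suffice. We also prove that on a ring, every non-adaptive doubly stochastic local scheme needs $\Omega(\log^2 n)$.

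## 1 Introduction

Particle filters are the standard tool for online inference in hidden Markov models (Gordon et al., 1993). For models that forget their past, a filter with $N$ particles has two guarantees. Its mean squared error is $O(1/N)$ uniformly in time (Del Moral & Guionnet, 2001), and its likelihood estimate has relative variance $O(t/N)$ after $t\le N$ observations (Cérou et al., 2011). Both rely on resampling from the whole population, so all processors must synchronize at every observation.

Bolić et al. (2005) proposed to place $M$ particles on each of $n$ processors and exchange particles only between neighbors. The cost per observation is then independent of $n$. But the processors' weights drift apart, and a few processors come to dominate the estimate. Heine & Whiteley (2017) proved that for fixed $M$, this filter does not in general converge at rate $n^{-1/2}$ uniformly in time.

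Stability can be restored by monitoring the global effective sample size (Whiteley et al., 2016), by using $\log_2 n$ butterfly stages per observation (Heine et al., 2020), or by communicating over an expander (Sen, 2022). None of these uses a bounded number of nearest-neighbor rounds on a grid. To our knowledge, the following has remained open: *can purely local exchange, with a fixed number of particles per processor, keep the guarantees of the centralized filter?*

We show that it can on grids of dimension two or more, and that it cannot on a ring. The starting point is Teleportation (Takezawa & Stich, 2025), a method for decentralized SGD. It activates a subset of nodes, moves their states to other nodes, and averages on a topology attached to the moving states. Its moves require links between all pairs of nodes. Here a long move takes many observations, during which the weights keep degenerating. We therefore let tokens travel in trains, each of which keeps mixing internally by a smaller copy of the same construction. Table 1 summarizes the results.

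**Table 1.** Particles per processor that are necessary and sufficient for both guarantees.

| Exchange | Ring | 2D torus | Torus, $d\ge3$ |
|---|---|---|---|
| Translation-invariant | $\Theta(n)$ | $\Theta(\log n)$ | $\Theta(1)$ |
| Best non-adaptive local schedule | $(\log n)^{2+o(1)}$ | $\Theta(1)$ | $\Theta(1)$ |

**Note:** As in Heine & Whiteley (2017), the reported estimates are sums over processors. They are never fed back into the filter, so they can be collected along a spanning tree without stalling it.

**Notation:** We write $\|\cdot\|$ for the Euclidean norm, $\circ$ for the entrywise product, $e_i$ for a basis vector, and $U_M=\mathbf 1\mathbf 1^\top/M$. For matrices $W_0,W_1,\dots$, let $\Phi(t,s)=W_{t-1}\cdots W_s$ and $\Phi(s,s)=I$.

## 2 Preliminary

**Problem Setting:** Let $(x_t)$ be a Markov chain with initial law $\mu$ and kernels $P_t$, and let $g_t>0$ be bounded likelihood functions. Define
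$$Q_{s,t}f(x)=\mathbb E\Big[f(x_t)\prod_{r=s}^{t-1}g_r(x_r)\,\Big|\,x_s=x\Big].$$
We wish to estimate the likelihood $Z_t=\mu Q_{0,t}1$ and the prediction filter $\pi_t=\mu Q_{0,t}/Z_t$.

**Assumption 1.** There is $\kappa\ge1$ such that $Q_{s,t}1(x)\le\kappa\, Q_{s,t}1(x')$ for all $s\le t$ and all $x,x'$.

**Assumption 2.** There is $\rho\in(0,1)$ such that, whenever $|f|\le1$ and $s\le t$, the function $Q_{s,t}f/Q_{s,t}1$ has oscillation at most $2\kappa\rho^{t-s}$.

Both follow from the usual conditions $g_t(x)\le\delta g_t(x')$ and $P_t(x,\cdot)\ge\gamma P_t(x',\cdot)$, with $\kappa=\delta/\gamma$ and $\rho=1-\gamma^2$.

**Particle Filters with Local Exchange:** We use the $\alpha$SMC framework of Whiteley et al. (2016). Fix doubly stochastic $N\times N$ matrices $\alpha_t$. Start with weights $w_0^a=1$ and independent particles $\xi_0^a\sim\mu$. Given the past, set
$$w_{t+1}^a=\sum_b\alpha_t^{ab}w_t^bg_t(\xi_t^b),\qquad \xi_{t+1}^a\sim\frac1{w_{t+1}^a}\sum_b\alpha_t^{ab}w_t^bg_t(\xi_t^b)P_{t+1}(\xi_t^b,\cdot),\tag{1}$$
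independently over $a$. The estimates are $\hat Z_t=\frac1N\sum_aw_t^a$ and $\hat\pi_t=\sum_aw_t^a\delta_{\xi_t^a}/\sum_aw_t^a$.

Each node of an $n$-node network holds $M$ particles, so $N=nM$. The filter is *local* if $\alpha_t^{ab}=0$ unless $a$ and $b$ are held by the same node or by adjacent nodes. A family of filters indexed by $n$ is *stable* if, for some $C$ independent of $n$,
$$\sup_{t,\ |f|\le1}\mathbb E(\hat\pi_tf-\pi_tf)^2\le\frac CN,\qquad \operatorname{Var}\frac{\hat Z_t}{Z_t}\le\frac{Ct}N\quad\text{for all }t\le N.$$

Our lower bounds use the *coin model*. Its states are independent and uniform on $\{-1,1\}$, and $g_t(x)=1+x/2$. It has $Z_t=1$ and satisfies both assumptions with $\kappa=3$. The following is a quantitative form of the obstruction found by Heine and Whiteley.

**Proposition 1.** Let $\alpha_t=W_t\otimes U_M$ be local on a $d$-dimensional torus, with every $W_t$ translation-invariant. Stability for the coin model requires $M=\Omega(n)$ if $d=1$, and $M=\Omega(\log n)$ if $d=2$.

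## 3 Proposed Method

Section 3.1 describes the filter, Section 3.2 gives its guarantees, and Section 3.3 gives the lower bound. The proofs are in the appendix.

### 3.1 The Conveyor Filter

A *step* on a graph is a matching with one of three *gates* on each matched edge: keep the two values, swap them, or average them. We identify a step with its doubly stochastic matrix. A *schedule* is a sequence of steps $(W_t)$. We activate $k$ nodes and run (1) on them with $\alpha_t=W_t\otimes U_M$. All particles of node $i$ then share one weight $w_t^i$.

> **Algorithm 1: Conveyor filter.** At time $t$, each active node $i$ does the following.
> 1. Give each of its particles $\xi$ the mass $w_t^ig_t(\xi)/M$.
> 2. If $W_t$ swaps $i$ with a neighbor, trade all particles with it. If $W_t$ averages them, pool both sets of particles and halve their masses.
> 3. Set $w^i_{t+1}$ to the total mass now held. Draw $M$ ancestors independently in proportion to mass, and move each by $P_{t+1}$.

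The schedule is built recursively. Given an inner schedule on $m$ nodes and an outer schedule on $\ell$ nodes, we obtain one on a ring of $m\ell$ nodes as follows.

1. Group the tokens, meaning the contents of the nodes, into $\ell$ trains of length $m$. Swaps move half of the trains clockwise and the others counterclockwise.
2. When two trains overlap completely, apply the outer schedule's gate to each pair of corresponding tokens.
3. For a small fraction of the time, stop the trains and run the inner schedule inside each one.

**Comparison with Local Exchange:** Under translation-invariant exchange, an excess of weight spreads a distance $O(\sqrt u)$ in $u$ steps. Trains spread it at nearly linear speed. Transport alone would not be enough, because a token that is only swapped behaves like an isolated filter. The inner schedule keeps averaging its weight during the journey.

### 3.2 Stability Analysis

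For doubly stochastic $k\times k$ matrices $(W_t)$ with $k\ge2$, define
$$c(u)=\sup_{s,i}\|\Phi(s+u,s)e_i\|^2,\qquad \varepsilon(u)=c(u)-\frac1k,\qquad K=\sum_{u\ge0}\varepsilon(u).$$
Thus $c(u)$ bounds the probability that two independent walkers from the same node coincide $u$ steps later. We call $K$ the *collision number*. Our first theorem needs no spectral gap.

**Theorem 1.** Under Assumptions 1 and 2, run (1) on $k$ nodes with $\alpha_t=W_t\otimes U_M$. If $M\ge16\kappa^5K$, then for all $t$ and $|f|\le1$,
$$\mathbb E(\hat\pi_tf-\pi_tf)^2\le\frac{16\kappa^4}{(1-\rho)^2\,kM},\qquad \operatorname{Var}\frac{\hat Z_t}{Z_t}\le\exp\Big(\frac{4\kappa t}{kM}\Big)-1.$$

Choosing the active nodes and the train lengths gives our main result.

**Theorem 2.** Under Assumptions 1 and 2, in each case below there is a deterministic schedule, independent of the model, for which Algorithm 1 satisfies the bounds of Theorem 1 and is stable.

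**Grid:** The network is a $d$-dimensional grid or torus with equal sides, $d\ge2$, and
$$M\ge C_d\,\kappa^5.$$
The schedule activates $k\ge n/2^d$ nodes.

**Any network:** The network is connected, has $n\ge4$ nodes and maximum degree $\Delta$, and
$$M\ge C_\Delta\,\kappa^5\log^2n\;e^{C\sqrt{\log\log n}}.$$
The schedule activates $k\ge n/2$ nodes.

Here $C$ is absolute, and $C_d$ and $C_\Delta$ depend only on their subscripts.

On a planar grid, each node therefore does constant work and talks to at most one neighbor per observation, however large $n$ and $t$ are. The threshold on $M$ must depend on the model (Remark 1 in Appendix C).

### 3.3 Lower Bound on a Ring

The next theorem allows arbitrary local matrices $\alpha_t$. They may vary in time, be asymmetric, and treat the particles within a node differently.

**Theorem 3.** There are absolute constants $c_0>0$ and $n_0$ such that the following holds. On a ring with $n\ge n_0$ nodes, for every $M$, every local filter (1) for the coin model satisfies
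$$\operatorname{Var}\hat Z_n\ge c_0\,\frac nN\Big(1+\frac{\log^2n}M\Big),\qquad \sup_t\mathbb E(\hat\pi_tf-\pi_tf)^2\ge\frac{c_0}N\Big(1+\frac{\log\log n}M\Big),$$
where $f(x)=x$.

The first bound shows that the exponent $2$ in Theorem 2 is optimal. The second extends the negative result of Heine & Whiteley (2017) from their exchange rule to every local rule of the form (1).

## 4 Related Work

**Distributed Particle Filters:** Island filters resample whole groups globally (Vergé et al., 2015). Míguez & Vázquez (2016) proved time-uniform convergence of an exchange filter under an assumption that the processors' weights stay balanced. Whiteley et al. (2016) showed that controlling the effective sample size implies stability, and enforced this control adaptively. Sen (2022) derived stability from a spectral gap, which local matrices on large grids do not have. Lemma 3 below obtains balance from the collision number alone.

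**Colliding Walks:** Expressing second moments through collisions is due in this setting to Cérou et al. (2011) and Heine & Whiteley (2017). The same calculation gives the weak-disorder phase of directed polymers in dimensions $d\ge3$ (Bolthausen, 1989). For the lazy random walk on a torus, $K=\frac1n\sum_{\lambda\ne1}(1-\lambda^2)^{-1}$, summed over its eigenvalues. This sum is known from noisy consensus to have order $n$, $\log n$ and $1$ for $d=1$, $d=2$ and $d\ge3$ (Bamieh et al., 2012; Jadbabaie & Olshevsky, 2019). With Theorem 1 and Proposition 1, it gives the first row of Table 1.

**Moving Tokens:** Active subsets and virtual topologies on tokens come from Takezawa & Stich (2025). Opposite lanes (Diaconis et al., 2000) and interleaved permutations (Chatterjee & Diaconis, 2020) are known ways to shorten mixing times, whereas we need spreading from every starting time at every scale. Protecting data recursively while it moves is familiar from fault-tolerant computation (Gács, 1986; Aharonov & Ben-Or, 2008). Our lower bound combines a count of crossings with the entropy-increment method (Kaimanovich & Vershik, 1983; Benjamini et al., 2015).

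## 5 Conclusion and Limitation

Nearest-neighbor exchange can make a particle filter stable. A constant number of particles per processor suffices on grids of dimension at least two. On a ring, the smallest sufficient number for non-adaptive schedules is $(\log n)^{2+o(1)}$.

**Limitation:** The ring bounds differ by a factor $e^{O(\sqrt{\log\log n})}$. The $\log^2n$ lower bound uses the likelihood guarantee; for the filtering guarantee alone we prove only $M=\Omega(\log\log n)$. The lower bounds do not cover matrices chosen from the current weights. Our constants are large, and we have not tested the method experimentally.

## A Proof of Theorem 1

### A.1 Useful Inequalities

Doubly stochastic matrices do not increase the Euclidean norm, and they map $e_i$ to a convex combination of basis vectors. Hence $\max_i\|\Phi(t,s)e_i\|$ cannot increase when the window $[s,t]$ is extended at either end. In particular, $c$ and $\varepsilon$ are nonincreasing.

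**Lemma 1.** Let $p$ be a probability vector. Let $G_1,\dots,G_k\in[1/\kappa,\kappa]$ be independent, with mean $1$ and variance at most $\theta$, and put $\bar G=\sum_ip_iG_i$. If $\Phi$ is entrywise nonnegative and its columns have squared norm at most $c$, then
$$\mathbb E\big\|\Phi(p\circ G)/\bar G\big\|^2\le\|\Phi p\|^2+4\kappa^4\theta c\|p\|^2.$$

*Proof.* For $x\ge1/\kappa$,
$$x^{-2}=1-2(x-1)+(x-1)^2\frac{2x+1}{x^2}\le1-2(x-1)+3\kappa^2(x-1)^2.$$
Next, $\mathbb E[G_iG_j(\bar G-1)]\ge0$. Indeed, it equals $p_i\operatorname{Var}G_i+p_j\operatorname{Var}G_j$ if $i\ne j$, and $p_i\mathbb E[(G_i-1)^2(G_i+1)]$ if $i=j$. Since $G_iG_j\le\kappa^2$ and $\operatorname{Var}\bar G\le\theta\|p\|^2$, we get
$$\mathbb E[G_iG_j/\bar G^2]\le1+\theta\mathbf 1_{i=j}+3\kappa^4\theta\|p\|^2.$$
Multiply by $p_ip_j(\Phi^\top\Phi)_{ij}$ and sum, using $0\le(\Phi^\top\Phi)_{ij}\le c$. ∎

Let $X,Y$ be independent walks with uniform starting points and $\mathbb P(X_{s+1}=i\mid X_s=j)=W_s^{ij}$. Both are uniform at every time.

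**Lemma 2.** Let $y_0=\mathbf 1$ and $y_{s+1}=W_s(y_s\circ G_s)$. Suppose that, given the past, the entries of $G_s$ are independent and nonnegative, with mean $1$ and variance at most $\theta$. Then
$$\mathbb E[y_t^iy_t^j]\le k^2\,\mathbb E\big[(1+\theta)^{\#\{s<t:\,X_s=Y_s\}}\mathbf 1_{X_t=i,\,Y_t=j}\big],\tag{2}$$
$$\operatorname{Var}\Big(\frac1k\sum_iy_t^i\Big)\le\sum_{\emptyset\ne I\subseteq\{0,\dots,t-1\}}\theta^{|I|}\,\mathbb P(X_s=Y_s\text{ for all }s\in I).\tag{3}$$
Both are equalities if all the variances equal $\theta$.

*Proof.* The conditional mean of $G_s^iG_s^j$ is at most $1+\theta\mathbf 1_{i=j}$, so (2) follows by induction. For (3), sum over $i,j$, expand the power, and use $\mathbb Ey_t=\mathbf 1$. ∎

### A.2 Notation

Let $\eta_s^i$ be the empirical measure of the particles of node $i$. Given the particles before time $s$, the weights $w_s^i$ are known and all new particles are independent. Those of node $i$ have a common law $\nu_s^i$, where $\nu^i_0=\mu$ and
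$$w_{s+1}^i\nu_{s+1}^i=\sum_jW_s^{ij}w_s^j\,\eta_s^jQ_{s,s+1}.\tag{4}$$
Fix $t$. For $s\le t$, put
$$h_s=Q_{s,t}1,\qquad y_s^i=\frac{w_s^i\,\nu_s^ih_s}{Z_t},\qquad G_s^i=\frac{\eta_s^ih_s}{\nu_s^ih_s}.$$
By (4), $y_0=\mathbf 1$, $y_{s+1}=W_s(y_s\circ G_s)$ and $y_t=w_t/Z_t$. By Assumption 1, $G_s^i$ is conditionally an average of $M$ independent mean-one variables in $[1/\kappa,\kappa]$. Its conditional variance is therefore at most $\theta:=\kappa/M$. The hypothesis of Theorem 1 reads $16\kappa^4\theta K\le1$.

### A.3 Main Proof

**Lemma 3.** The normalized weights $\bar w_t=w_t/\sum_iw_t^i$ satisfy $\mathbb E\|\bar w_t\|^2\le4/k$ for every $t$.

*Proof.* Let $p_s=y_s/\sum_iy_s^i$, so that $p_t=\bar w_t$. Let $D$ be the first $u$ with $\varepsilon(u)\le1/k$. Then $c(D)\le2/k$. Since $c(u)\le2\varepsilon(u)$ for $u<D$,
$$\sum_{u=1}^Dc(u)\le\sum_{u=0}^{D-1}c(u)\le2K.$$

We show $\mathbb E\|p_r\|^2\le4/k$ for $r\le t$ by induction. Put $F_s=\|\Phi(r,s)p_s\|^2$ and $s_0=\max\{r-D,0\}$. Then $F_{s_0}\le2/k$, because either $p_{s_0}$ is uniform or the window has length $D$. Lemma 1, applied conditionally with $\Phi=\Phi(r,s)$, gives
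$$\mathbb EF_{s+1}\le\mathbb EF_s+4\kappa^4\theta\,c(r-s)\,\mathbb E\|p_s\|^2.$$
Summing over $s_0\le s<r$ yields $\mathbb E\|p_r\|^2\le\frac2k+8\kappa^4\theta K\cdot\frac4k\le\frac4k$. ∎

*Filtering error.* We use the telescoping argument of Del Moral & Guionnet (2001). Let $\Psi_s(\nu)=\nu Q_{s,t}f/\nu h_s$ and $\tilde\pi_s=\sum_i\bar w_s^i\nu_s^i$. Summing (4) over $i$ gives $\Psi_{s+1}(\tilde\pi_{s+1})=\Psi_s(\hat\pi_s)$. Hence
$$\hat\pi_tf-\pi_tf=\sum_{s=0}^t\big(\Psi_s(\hat\pi_s)-\Psi_s(\tilde\pi_s)\big)=\sum_{s=0}^t\frac{\hat\pi_s\varphi_s}{\hat\pi_sh_s},\qquad \varphi_s=Q_{s,t}f-\Psi_s(\tilde\pi_s)h_s.$$
The assumptions give $|\varphi_s|\le2\kappa\rho^{t-s}\sup h_s$ and $\hat\pi_sh_s\ge\sup h_s/\kappa$. Given the past, $\hat\pi_s\varphi_s$ has mean $\tilde\pi_s\varphi_s=0$ and variance at most $\|\bar w_s\|^2\sup\varphi_s^2/M$. By Lemma 3, the $s$-th term has $L^2$ norm at most $4\kappa^2\rho^{t-s}/\sqrt{kM}$. Summing over $s$ proves the first bound.

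*Likelihood variance.* The probability that $X$ and $Y$ coincide at times $s_0<\dots<s_r$ is at most $\frac1k\prod_{l=1}^rc(s_l-s_{l-1})$. With $b=4\theta/k$,
$$\theta\sum_{u\ge1}c(u)e^{-bu}\le\theta K+\frac\theta{kb}\le\frac12.$$
In (3), the gaps of a set with first element $s_0$ add up to at most $t-1-s_0$. Therefore
$$\operatorname{Var}\frac{\hat Z_t}{Z_t}\le\frac\theta k\sum_{s_0=0}^{t-1}e^{b(t-1-s_0)}\sum_{r\ge0}2^{-r}\le e^{bt}-1.\qquad∎$$

## B Proof of Theorem 2

### B.1 Routing

Call a schedule on an even ring *alternating* if step $t$ uses only edges $\{x,x+1\}$ with $x\equiv t\pmod2$. Any step on an even ring is the product of two alternating steps, in either order of parity. We *fold* a ring by listing its nodes as $0,-1,1,-2,2,\dots$. Neighbors on the ring are then at most two places apart in the list.

**Lemma 4.** (a) In a graph of maximum degree $\Delta$, any set of gates on disjoint pairs at distance at most $r$ is the product of $C(\Delta,r)$ steps.

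(b) Replacing each matrix of a sequence by $C$ steps with the same product changes its collision number from $K$ to at most $C(K+1)$.

*Proof.* (a) Join each pair by a shortest path. The endpoints are distinct, so each path meets a bounded number of others. Color the paths with boundedly many colors so that paths of the same color are disjoint. For each color in turn, swap one end along its path until it is adjacent to the other, apply the gate, and undo the swaps.

(b) A window of $u$ steps contains at least $(\lfloor u/C\rfloor-1)_+$ complete groups. Use monotonicity in the window and sum over $u$. ∎

### B.2 Product of Two Schedules

**Lemma 5.** There is an absolute constant $C_0$ with the following property. Let $A$ and $B$ be alternating schedules on even rings of sizes $m$ and $\ell$. Let $\lambda\ge1$ be an integer, $a=(\lambda+1)C_0$ and $\beta=1+1/\lambda$. Then some alternating schedule on the ring of size $m\ell$ satisfies
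$$\varepsilon(u)\le\varepsilon_A\big((\lfloor u/a\rfloor-1)_+\big)+\frac1m\,\varepsilon_B\Big(\Big\lfloor\frac{(u-2a)_+}{\beta m}\Big\rfloor\Big).\tag{5}$$

*Proof.* Label the tokens $(b,i)$, with train $b\in\mathbb Z_\ell$ and seat $i\in\{0,\dots,m-1\}$.

*Transport.* We simulate step $\tau$ of $B$ by $m$ *transport steps*. Before them, for each $b\equiv\tau\pmod 2$, token $(b,i)$ is at node $bm+2i$ and token $(b+1,i)$ is at node $bm+2i+1$. The first transport step applies the gate of $B_\tau$ on $\{b,b+1\}$ to each of these adjacent pairs. In token coordinates it acts as $B_\tau\otimes I$.

The other $m-1$ transport steps swap across all edges of the current parity, and the labels move with the values. They carry $(b+1,i)$ to node $(b+1)m+2i$, and $(b,i)$ to node $(b-1)m+2i+1$. This is the layout needed for step $\tau+1$. The parities alternate correctly because $m$ is even.

*Inner steps.* Between any two transport steps, each train occupies nodes $x,x+2,\dots,x+2(m-1)$ in seat order, for some $x$. Identify the seats with the folded ring $\mathbb Z_m$. A step $I\otimes A_r$ then consists of gates on disjoint pairs at distance at most $4$. By Lemma 4(a), it can be performed in $C_0$ alternating steps, for an absolute even constant $C_0$.

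*Rounds.* A round consists of the next $\lambda C_0$ transport steps followed by the next inner step. It has length $a$. A window of $u$ steps contains $r=(\lfloor u/a\rfloor-1)_+$ consecutive complete rounds. These apply $r$ consecutive steps of $A$ and at least
$$r'=\Big\lfloor\frac{r\lambda C_0}m\Big\rfloor\ge\Big\lfloor\frac{(u-2a)_+}{\beta m}\Big\rfloor$$
consecutive steps of $B$. Up to permutations of rows and columns, their product is $\Phi_B\otimes\Phi_A$. Thus $c(u)\le c_B(r')c_A(r)$, and
$$\varepsilon(u)\le c_B(r')\,\varepsilon_A(r)+\varepsilon_B(r')/m.$$
Since $c_B\le1$, this proves (5). ∎

Now sum (5) over $u$, comparing the second term with an integral. Using $K_A\ge\varepsilon_A(0)\ge1/2$ and writing $C_1=14C_0$,
$$K\le a(K_A+1)+\frac{2a+1+\beta mK_B}m\le C_1\lambda K_A+\Big(1+\frac1\lambda\Big)K_B.\tag{6}$$
In the same way, $V:=\sum_u\varepsilon(u)^2$ satisfies
$$V\le2a(V_A+1)+\frac{2(2a+1+\beta mV_B)}{m^2}.\tag{7}$$

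### B.3 Main Proof

**Lemma 6.** The ring of size $2^j$ has an alternating schedule with $K\le Cj^2e^{C\sqrt{\log j}}$.

*Proof.* On two nodes, always averaging gives $K=1/2$. Suppose that each of the sizes $2^1,\dots,2^i$ has a schedule with collision number at most $K_*$. Every exponent up to $\lambda i$ is a sum of at most $\lambda$ integers in $[1,i]$. Combine the corresponding schedules one at a time, using the product built so far as $B$. By (6) and $(1+1/\lambda)^\lambda\le e$, the result has $K\le eC_1\lambda^2K_*$.

By induction, all exponents up to $\lambda^r$ admit $K\le(eC_1\lambda^2)^r$. For $j\ge2$, take $r=\lceil\sqrt{\log j}\rceil$ and $\lambda=\lceil j^{1/r}\rceil\le2j^{1/r}$. This gives $K\le(4eC_1)^rj^2$. ∎

**Lemma 7.** The ring of size $\ell=2^j$ has an alternating schedule with $V+K/\ell\le C$.

*Proof.* Start from a schedule of Lemma 6 on $2$, $4$ or $8$ nodes, according to $j\bmod3$. Repeatedly apply Lemma 5 with $\lambda=1$, where $A$ is the schedule of Lemma 6 on $m=8$ nodes. By (6) and (7), each application gives $K\le C'+2K_B$ and $V\le C'+V_B/2$ for an absolute $C'$, while the size is multiplied by $8$. ∎

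*Grid.* Activate a subgrid whose side $\ell$ is the largest power of two that fits. Let $(S_t)$ be the schedule of Lemma 7. The matrices $S_t^{\otimes d}$ have $c(u)\le c_S(u)^d$. The map $x\mapsto x^{d/2}$ is $(d/2)$-Lipschitz on $[0,1]$, so their collision number is at most
$$\frac d2\sum_u\big(c_S(u)^2-\ell^{-2}\big)=\frac d2\Big(V_S+\frac{2K_S}\ell\Big)\le Cd.$$
Each $S_t^{\otimes d}$ is a product of $d$ steps on $\mathbb Z_\ell^d$, one per axis. Folding every axis places torus neighbors at distance at most $2$ in the subgrid. Lemma 4 now gives a schedule on the subgrid with $K=O_d(1)$.

*Any network.* Activate a connected subgraph with $k=2^{\lfloor\log_2n\rfloor}$ nodes. The vertices of a connected graph with at least three vertices have a cyclic order in which consecutive vertices are at distance at most $3$ (Karaganis, 1968). Run the schedule of Lemma 6 along this cycle. By Lemma 4, the resulting schedule has $K=O_\Delta(\log^2n\;e^{C\sqrt{\log\log n}})$.

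In both cases Theorem 1 applies. Its bounds imply stability because $k/n$ is bounded below. ∎

## C Proofs of Proposition 1 and Theorem 3

### C.1 The Coin Model

In this section, $\Phi$ and the walks refer to the $N\times N$ matrices $\alpha_t$. Put $\bar c(r,s)=\frac1N\sum_a\|\Phi(r,s)e_a\|^2$. In the coin model, the particles $\xi_t^a$ are independent signs, independent of $w_t$. So Lemma 2 holds with equality for $y_t=w_t$, $k=N$ and $\theta=1/4$. Keeping the sets of size at most two in (3) gives
$$\operatorname{Var}\hat Z_t\ge\frac t{4N}+\frac1{16N}\sum_{0\le s<r<t}\bar c(r,s).\tag{8}$$

*Proof of Proposition 1.* In $u$ steps, the node of a walker moves by a sum of $u$ independent vectors of norm at most $1$. By Chebyshev's inequality, half of its law lies on $O(u^{d/2})$ nodes. Cauchy–Schwarz gives $\bar c(s+u,s)=\Omega(u^{-d/2}/M)$. At $t=N$, (8) is therefore $\Omega(\sqrt{n/M})$ for $d=1$ and $\Omega((\log n)/M)$ for $d=2$. Stability requires it to be bounded. ∎

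*Proof of the second bound in Theorem 3.* Let $S=\|w_t\|^2/N$. Then $N\,\mathbb E(\hat\pi_tf-\pi_tf)^2=\mathbb E[S/\hat Z_t^2]$. A column of $\Phi(t,t-u)$ has at most $(2u+1)M$ nonzero entries, so (2) gives
$$\mathbb ES\ge1+\frac14\sum_{s<t}\bar c(t,s)\ge1+\frac1{4M}\sum_{u=1}^t\frac1{2u+1}.$$
Also $S\le(9/4)^t$, and (3) gives $\operatorname{Var}\hat Z_t\le(5/4)^t/N$. Using $z^{-2}\ge1-2(z-1)$,
$$\mathbb E[S/\hat Z_t^2]\ge\mathbb ES-2(9/4)^t(5/4)^{t/2}N^{-1/2}.$$
At $t=\lfloor\frac14\log n\rfloor$, the last term is at most $2n^{-1/4}$, which proves the bound. ∎

**Remark 1.** Replace the coin by independent states whose likelihood has mean $1$ and variance $v$. On a graph of maximum degree $\Delta$, coinciding walkers coincide at the next step with probability at least $1/((\Delta+1)M)$. By (2), $\mathbb E\hat Z_t^2\ge\frac1N\big(\frac{1+v}{(\Delta+1)M}\big)^t$. So no fixed $M$ works for all models.

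### C.2 Counting Crossings

It remains to prove the first bound of Theorem 3. By (8), we may assume $M\le\log^2n$. The idea is that spreading at one time scale forces pairs of walkers to cross and then cross back. Locality limits the total rate of crossings, and all scales must share this rate.

*Setup.* Number the particles consecutively around the ring. Each $\alpha_t$ moves a walker by at most $q=2M$, so it lifts to an $N$-periodic doubly stochastic matrix on $\mathbb Z$ with range $q$. Choose a phase $\omega$ uniformly in $\{0,\dots,n-1\}$, and use the lift of $\alpha_{(\omega+s)\bmod n}$ at time $s$.

Let $X_0=Y_0$ be uniform on $\{1,\dots,N\}$, and let $X,Y$ evolve independently given $(X_0,\omega)$. The pair $((\omega+s)\bmod n,\ X_s\bmod N)$ is uniform for every $s$. Put $\chi(u)=\mathbb P(X_u=Y_u)$. It is nonincreasing, because the matrices are contractions on $\ell^2(\mathbb Z)$.

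Let $R=2^{20}$ and $L=\lfloor\frac14\log_Rn\rfloor$.

**Lemma 8.** For large $n$, $\sum_{u=1}^{R^L}\chi(u)=\Omega(L^2/q)$.

*Proof.* If $\chi(R^{j-1})>1/15$ for some $j\in(L/2,L]$, the sum is at least $R^{L/2-1}/15$ and we are done. Assume otherwise.

*Step 1: many scales have small entropy growth.* Let $H(u)$ be the Shannon entropy of $X_u$ given $(X_0,\omega)$. By the Markov property and stationarity,
$$I(X_u;X_v\mid X_0,\omega)=H(v)-H(v-u)\qquad(u\le v).\tag{9}$$
Taking $u=1$ and using data processing shows that $H$ is nondecreasing and concave. Also $H(u)\le\log(2qu+1)$.

Put $\delta_j=H(R^j)-H(R^{j-1})$. For large $n$,
$$\sum_{j=1}^L(\delta_j+\delta_{j+1})\le2H(R^{L+1})\le4L\log R.$$
Hence at least $L/4$ indices $j\in(L/2,L]$ satisfy $\delta_j+\delta_{j+1}\le16\log R$. Call them *good*.

*Step 2: at a good scale, the walkers cross twice.* Fix a good $j$, and let
$$t_1=R^{j-1},\qquad t_2=t_1+R^j,\qquad t_3=t_1+R^{j+1}.$$
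Condition on $(X_0,\omega)$. By the Markov property, (9) and concavity, the expected relative entropy of the law of $(X_{t_1},X_{t_2},X_{t_3})$ from the product of its marginals is
$$H(t_2)-H(t_2-t_1)+H(t_3)-H(t_3-t_2)\le\frac{\delta_j+2\delta_{j+1}}{R-1}\le\frac{32\log R}{R-1}.$$
For both walkers together, this quantity doubles. By Pinsker's and Jensen's inequalities, the law of the six positions has expected total variation distance at most $\sqrt{32\log R/(R-1)}<1/20$ from the product of its marginals.

Let $\sigma_t=\operatorname{sign}(X_t-Y_t)$ and $E=\{\sigma_{t_1}=-\sigma_{t_2}=\sigma_{t_3}\ne0\}$. Under the product law, the three signs are independent and symmetric. If $z_r$ is the conditional probability that $\sigma_{t_r}=0$, then $E$ has probability $\frac14\prod_r(1-z_r)\ge\frac14(1-\sum_rz_r)$ under that law. Since $\mathbb Ez_r=\chi(t_r)\le1/15$,
$$\mathbb P(E)\ge\frac15-\frac1{20}=\frac3{20}.$$

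*Step 3: many pairs cross twice.* Let $\mathbb P_{x,y}$ be the law of two walks started at $x$ and $y$, independent given a common uniform phase. Define the infinite measure
$$\mathbb Q=\frac1N\sum_{x=1}^N\sum_{y\in\mathbb Z}\mathbb P_{x,y}.$$
We identify pairs of paths that differ by a common translation by a multiple of $N$. Double stochasticity then makes $\mathbb Q$ invariant under time shifts.

Let $\Phi$ be the lifted product of the first $t_1$ steps, and put $\Gamma=\Phi\Phi^\top$. Given $\omega$, the pair $(X_{t_1},Y_{t_1})$ has mass $\Gamma_{xy}/N$ at $(x,y)$, for $1\le x\le N$ and $y\in\mathbb Z$. Contraction and periodicity give
$$\mathbb E\,\Gamma_{X_{t_1}Y_{t_1}}=\mathbb E\frac1N\sum_{x=1}^N\|\Phi\Phi^\top e_x\|^2\le\mathbb E\frac1N\sum_{x=1}^N\|\Phi^\top e_x\|^2=\chi(t_1).$$
By Markov's inequality, $E\cap\{\Gamma_{X_{t_1}Y_{t_1}}\le20\chi(t_1)\}$ has probability at least $1/10$. On this event, the law of the walks from time $t_1$ onward is dominated by $20\chi(t_1)\,\mathbb Q$. Therefore
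$$\mathbb Q\big(\sigma_0=-\sigma_{R^j}=\sigma_{R^{j+1}}\ne0\big)\ge\frac1{200\,\chi(R^{j-1})}.\tag{10}$$

*Step 4: the scales share one crossing rate.* Let $\Lambda(u)=\int|\sigma_u-\sigma_0|\,d\mathbb Q$. By invariance, $\Lambda$ is subadditive. Only pairs within distance $2q$ can change sign in one step, so $\Lambda(1)\le2(4q+1)\le10q$.

On the event in (10), the triangle inequality through time $R^j$ has slack $4$. Thus, for good $j$,
$$\Lambda(R^{j+1})+\frac1{50\,\chi(R^{j-1})}\le\Lambda(R^j)+\Lambda\big((R-1)R^j\big)\le R\,\Lambda(R^j).$$
Writing $b_j=R^{j-1}\chi(R^{j-1})$, this becomes
$$\frac1{50R^2b_j}\le\frac{\Lambda(R^j)}{R^j}-\frac{\Lambda(R^{j+1})}{R^{j+1}}.$$
The right side is nonnegative for every $j$, so telescoping gives $\sum_{j\text{ good}}1/b_j\le500R^2q$. By monotonicity of $\chi$ and Cauchy–Schwarz,
$$\sum_{u=1}^{R^L}\chi(u)\ge\frac12\sum_{j\text{ good}}b_j\ge\frac{(L/4)^2}{1000R^2q}.\qquad∎$$

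*Proof of the first bound in Theorem 3.* A collision of the lifted walks is also a collision on the ring. Moreover, $\omega+u\ge n$ has probability $u/n$. Hence
$$\frac1n\sum_{s=0}^{n-1-u}\bar c(s+u,s)\ge\chi(u)-\frac un.$$
Summing over $1\le u\le R^L\le n^{1/4}$ and applying Lemma 8 gives
$$\frac1n\sum_{0\le s<r<n}\bar c(r,s)\ge\Omega\Big(\frac{\log^2n}M\Big)-n^{-1/2}.$$
Substitute this into (8) with $t=n$. The term $n/(4N)$ absorbs the error, and the bound follows. ∎
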